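# A Short Proof of the Hardness of Restricted Monotone Sliding Reconfiguration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monotone Sliding Reconfiguration (MSR), labeled robots in the plane take turns sliding to their targets, and each gets only one turn. Geft, Halperin and Nakar proved that MSR is NP-hard in four restricted settings. Two concern grid-aligned unit squares: an obstacle-free strip of three rows, and instances with obstacles in which all robots but one must make a single axis-parallel translation. The other two concern squares of sides $1$ and $1+\varepsilon$: nearly well-formed environments, and the obstacle-free plane. In the strip and in the plane, a line separates the starts from the targets. We give a short, self-contained proof of all four results, for every fixed $0<\varepsilon\le 1/4$. The proof starts from ordinary 3SAT and uses one three-row layout, drawn with row spacing 1, 2 or 3. It also shows that the nearly well-formed case stays hard in a rectangle without obstacles.

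## 1 Introduction

Consider labeled robots in a planar workspace, each with a start and a target position. *Monotone Sliding Reconfiguration (MSR)* asks whether the robots can be ordered so that each in turn can slide to its target without collisions while all the others stand still.

Geft, Halperin and Nakar [9] showed that MSR remains NP-hard under four assumptions that might be expected to make it easy (Theorem 1 below). They first build an instance with obstacles and then add separate machinery for each assumption. We show that much of this machinery can be removed.

**Background and related work.** Two cases of MSR are known to be easy. In a *well-formed environment* [5], every robot has a path that avoids the starts and targets of all other robots, so any order works. If all paths are prescribed, it suffices to test a precedence graph for cycles [1,4]. The first two parts of Theorem 1 say that exempting one robot from either assumption makes the problem hard. The last two say that hardness does not depend on obstacles.

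Other hardness proofs for MSR have appeared since. Van der Horst et al. [10] give a short reduction from Planar Monotone 3-SAT, which uses either obstacles or robots that start at their targets. Bousquet et al. [3] prove hardness on grids for instances that, when solvable, can be solved with edge-disjoint routes. These results concern different restrictions, and we know of no proof of Theorem 1 other than that of [9].

### Contribution

We keep the strategy of [9], which builds on the Pivot Scheduling problem of [2] and is related to paths avoiding forbidden pairs [7]. A *pivot* robot must pass start positions that have already been vacated, and then targets that have not yet been filled. The simplifications are as follows.

- **Base problem.** We reduce from ordinary 3SAT by Tovey's copying step [11], so the special variant [6] used in [9] is not needed. The resulting layout has no obstacles to remove.
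- **Nearly well-formed environments.** We spread the rows apart and enlarge the pivot. This replaces the bypass routes, passages and recesses of [9].
- **Single translations.** One uniform wire replaces the five kinds of auxiliary robots in [9]. It is analyzed by counting: exactly one of its positions is vacant.
- **Unbounded workspace.** One gadget both checks the clauses and holds a wall in place. This eliminates the right corridor of [9], the robots that build it, the narrowing that forces them to move early, and the separate square room. No position depends on $\varepsilon$.

Several ingredients are borrowed. From [9] we take the shapes of the gates and traps, the way a lane is disabled, the order within a lane, and the larger pivot. In particular, our three-row instance is essentially theirs. The two-layer wall whose $2\times2$ blocks are rotated into cages, and its analysis through the first pivot to move, are also from [9]. One checking robot per clause appears in [8,10], and a vacancy traveling along a chain of squares appears in [10].

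**Notation and terminology.** Robots are axis-parallel squares that move by translation. They may touch but not overlap. A position is specified by the square's center, and starts and targets are called *endpoints*. An instance with a solution is *feasible*.

In MSR(□), robots and obstacles are grid-aligned unit squares. This is equivalent to moving pebbles between adjacent cells, since the cells that a robot overlaps during a move are free and form an edge-connected set. In MSR(□,□⁺), each robot is *small* (side $1$) or *large* (side $1+\varepsilon$). As in [9], $\varepsilon$ is an arbitrarily small constant, and we allow any $0<\varepsilon\le1/4$.

All distances are in the maximum norm. We use three facts:

- Two small robots collide exactly when their distance is less than $1$.
- A small and a large robot collide whenever their distance is at most $1$.
- No two robots collide at distance $5/4$ or more.

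A path is *endpoint-free* if the robot following it would not collide with any other robot standing at either of its own endpoints. An instance is *nearly well-formed* if all robots but one have an endpoint-free path from start to target. It is *line-separable* if a vertical line has all starts on its left and all targets on its right.

## 2 Hardness results

**Theorem 1** (Geft, Halperin and Nakar [9]). *Fix $0<\varepsilon\le 1/4$. The following problems are NP-hard:*

*(i) MSR(□,□⁺) for nearly well-formed instances;*

*(ii) MSR(□), with obstacles allowed, when every robot but one is required to move by a single axis-parallel translation;*

*(iii) line-separable MSR(□) in a $3\times\ell$ rectangle without obstacles;*

*(iv) line-separable MSR(□,□⁺) in the whole plane without obstacles.*

We first define a selection problem and lay it out in three rows. From this layout we construct instances $M_1,\dots,M_4$ in polynomial time. Parts (i)–(iv) follow from Lemma 1 together with Lemmas 3–6, respectively.

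### 2.1 Establishing a common layout

**$k$-Lane Selection.** A finite set $V$ is partitioned in two ways: into *gates* and into *traps*. Every trap has exactly $k$ elements. Every gate is divided into three nonempty *lanes*: a middle lane with one element, and upper and lower lanes with at most $k$ elements each. The task is to select one lane of each gate so that the union $B$ of the selected lanes contains no entire trap.

We write $A=V\setminus B$. The elements of $B$ will move before the pivot, and those of $A$ after it.

**Lemma 1.** *$k$-Lane Selection is NP-hard for every fixed $k\ge3$.*

*Proof.* Take a 3SAT formula. Following [11], replace the $d$ occurrences of each variable $x$ by new variables $x_1,\dots,x_d$, and force these to be equal by the clauses $\neg x_j\vee x_{j+1}$ (indices modulo $d$). Each variable now occurs twice with one sign and once with the other.

By a *dead lane* we mean a lane of $k$ new elements that also form a trap. No solution selects a dead lane.

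For each variable, create a gate. Its upper lane consists of the two occurrences of equal sign, its middle lane is the third occurrence, and its lower lane is dead. For each clause, create a trap consisting of its occurrences, padded to size $k$ with new elements. Make each padding element the middle lane of a new gate whose other two lanes are dead.

A selection that avoids dead lanes takes every padding element and, for each variable, all occurrences of exactly one of its two literals. Declaring that literal false identifies these selections with truth assignments. The trap of a clause lies in $B$ exactly when all literals of the clause are false. ∎

**The layout $L_h$.** Let $\mathcal P$ be an instance with $k\in\{3,4\}$. Number its gates $1,\dots,n$ and its traps $n+1,\dots,N$, and call both *gadgets*. Number the elements of $V$ by $1,\dots,|V|$, trap by trap in this order.

Each element becomes a small robot. For a row spacing $h\in\{1,2,3\}$, we place the endpoints as follows (Figure 1).

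- The middle robot of gate $i$ starts at $(8i,0)$. The robots of its upper lane start at $(8i-1,h),(8i,h),\dots$, in increasing order of their numbers. The lower lane is placed in the same way at height $-h$.
- If $k=3$, the robots of trap $j$ have the targets $(8j,h)$, $(8j,0)$ and $(8j,-h)$.

We take $k=3$ everywhere except in part (iv), where the targets are placed differently.

For $0\le i\le N$, the segment $x=8i+4$, $|y|\le h$ is an *aisle*. It is at distance at least $2$ from all the endpoints above. Each gadget lies between two consecutive aisles and has three *rows*, at heights $h$, $0$ and $-h$. A row is *empty* if none of its endpoints is occupied. Finally, a pivot $r^*$ must travel from $(4,0)$ to $(8N+4,0)$.

```
y = h    | . . s s . . . | . . s s s . . |     | . . . t . . . |
y = 0    * . . . s . . . | . . . s . . . | ... | . . . t . . . +
y = -h   | . . s s s . . | . . s s s . . |     | . . . t . . . |
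              gate 1          gate 2                trap N
```

*Figure 1. The layout, with starts (s), targets (t) and aisles (vertical bars). The pivot goes from the star to the plus sign.*

**Observation 1.** *If, between two moves, every gadget has an empty row, then $\mathcal P$ has a solution. Conversely, if $B$ is a solution and exactly the robots of $B$ have moved, then every gadget has an empty row.*

Indeed, an empty row of a gate is a lane whose robots have all moved. An empty row of a trap belongs to a robot that has not moved.

**Lemma 2.** *Suppose that $h=1$, $k=3$ and the pivot is small, or that $h=2$, $k\le4$ and the pivot is large. If the pivot passes from the left aisle of a gadget to its right aisle with its center in the band $|y|\le 3h/2$, then the gadget has an empty row.*

*Proof.* Suppose that gadget $i$ has no empty row. Then small robots stand at points $(a,h)$, $(8i,0)$ and $(b,-h)$ with $|a-8i|\le h$ and $|b-8i|\le h$. The polygonal line through
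$$(a,3h/2),\quad(a,h),\quad(8i,0),\quad(b,-h),\quad(b,-3h/2)$$
separates the two aisles within the band, so the pivot's center meets it. Every point of this line is within distance $h/2$ of one of the three robots. In both cases this is a collision. ∎

### 2.2 One exception to a tractable case

**Nearly well-formed environments.** Let $M_1$ be the layout $L_2$, with a large pivot, in the rectangle $[3,8N+5]\times[-5/2,5/2]$. It has no obstacles, and the line $x=8n+4$ separates its starts from its targets.

Call the lines $y=\pm1$ *streets*. A small robot can step vertically from its start onto a neighboring street and follow it to the aisle $x=8n+4$. There it changes streets if necessary. It then continues to the right and steps vertically onto its target. This path keeps distance at least $1$ from the endpoints of the other small robots, and at least $3$ from those of the pivot. It is therefore endpoint-free, and $M_1$ is nearly well-formed.

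**Lemma 3.** *$M_1$ is feasible if and only if $\mathcal P$ has a solution.*

*Proof.* If $M_1$ is feasible, apply Lemma 2 and Observation 1 when the pivot moves.

Conversely, given a solution, move the robots of $B$ along their endpoint-free paths. Every gadget now has an empty row. The pivot crosses each gadget at height $3/2$, $0$ or $-3/2$, according to whether it uses the upper, middle or lower row, and it changes height in the aisles. It stays in the workspace and at distance at least $3/2$ from all other robots. Finally, move the robots of $A$ along their endpoint-free paths. ∎

**Single translations for all robots but one.** To obtain $M_2$, take $L_3$ with a small pivot and respace it horizontally. Scanning from left to right, with ties broken arbitrarily, give each aisle and each endpoint of $V$ its own column from $0,2,4,\dots$. The pivot's endpoints stay on the first and last aisles. The workspace is the grid rectangle that extends from the first aisle to the last, and from row $-3$ to row $5+|V|$. We call the pairs of rows $\{-2,-1\}$, $\{1,2\}$ and $\{4,5\}$ *walls*.

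The *wire* of the element numbered $r$ runs up from its start to row $5+r$, right to the column of its target, and down to the target. Its *stations* are its two ends, its two corners, and all wall cells that it passes. Every wall cell that is neither a station nor on an aisle becomes an obstacle.

We now replace robot $r$ by one robot on each station of its wire except the last. Each new robot has the next station as its target and must reach it by a single translation. Two properties are immediate.

- **(W1)** Between moves, exactly one station of each wire is vacant. This holds because the wire's robots stand on its stations, and there is one robot fewer than there are stations.
- **(W2)** A wire can be *run*, by moving its robots from last to first, regardless of which other robots have moved. This holds because its two columns and its top row are private, so it contains no endpoint of any other robot.

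Running a wire vacates the start of $r$ and fills its target, just as moving $r$ would.

**Lemma 4.** *$M_2$ is feasible if and only if $\mathcal P$ has a solution.*

*Proof.* Given a solution, run the wires of $B$, move the pivot through empty rows and aisles, and run the wires of $A$.

Conversely, consider the pivot's move in a solution of $M_2$. We may take it to be a simple path of cells. A station in a wall has obstacles on its left and right, and another station of the same wire directly above or below it. By (W1), it is a dead end whenever it is vacant. The pivot therefore stays in the aisles and in rows $-3$, $0$ and $3$, so every gadget has an empty row.

Select an empty lane of each gate, and let $B$ be the union of these lanes. For $r\in B$, the first station of its wire is vacant, so by (W1) the last is occupied. Since every trap has an empty row, no trap lies in $B$. ∎

### 2.3 Obstacle-free workspaces

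#### Bounded workspace

Let $M_3$ be the layout $L_1$, with a small pivot, on the cells with $4\le x\le 8N+4$ and $|y|\le1$. This is an obstacle-free rectangle of three rows, and the line $x=8n+4$ separates starts from targets.

**Lemma 5.** *$M_3$ is feasible if and only if $\mathcal P$ has a solution.*

*Proof.* If $M_3$ is feasible, apply Lemma 2 and Observation 1 when the pivot moves.

Conversely, given a solution, move the robots of $B$ in right-to-left order of their starts, then the pivot, and then the robots of $A$ in decreasing order of their numbers. Each robot travels to the right and changes rows only in aisles.

When a robot's turn comes, the robots to its right in its own lane have left, and the selected lane of every later gate is empty. Every trap that it must cross contains a robot of $A$ that has not yet moved. (If the moving robot is in $A$, this is because the robots of earlier traps have smaller numbers.) It thus has a free route to its target. ∎

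#### Unbounded workspace

We now take $k=4$. The instance $M_4$ keeps the starts of $V$ from $L_2$, but has new targets and many large pivots. It rests on one gadget.

**Cages.** The *cage* around a point $c$ consists of the four points $c\pm(2,0)$ and $c\pm(0,2)$. Every point on the boundary of the diamond that they span is within distance $1$ of one of them. Hence, once small robots occupy all four points, no large robot can reach $c$ from outside the diamond.

Let $w=8n+4$ be the abscissa of the aisle following the last gate. For each trap $j$, create a pivot with target $c_j=(w+8,-8j)$. The targets of the trap's four robots are the points of the cage around $c_j$.

**The fence.** Put $m=w+N$. A *pin* is a point of $(\mathbb Z+\frac12)^2$ on the top, left or bottom side of the rectangle
$$[-5m-\tfrac12,\;w+\tfrac12]\times[-\tfrac72,\tfrac72].$$
There are $10m+2w+10$ pins. A small robot, called a *guard*, starts at every integer point at distance $1/2$ from a pin. Each pin thus has four guards. The guards form a wall two layers thick, in rows $\pm3,\pm4$ and columns $-5m-1,-5m$ (Figure 2).

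Define
$$f(x,y)=(2x+2y,\;2x-2y)+v,$$
where the integer vector $v$ is chosen so that the images of all pins and guards lie in the quadrant $x\ge w+8$, $y\ge0$. The guard starting at $g$ gets the target $f(g)$. For each pin $q$, create a pivot with target $f(q)$. These targets are distinct points of $v+(2\mathbb Z)^2$, and the targets of the four guards of $q$ form the cage around $f(q)$.

```
g g g g g g g g g g g g g g g g g g g g g    :    images of pins
g g g g g g g g g g g g g g g g g g g g g    :    and guards
g g +--------+    s s          s s s s       :
g g |        |                               :      t
g g | pivots |      s     ...    s           :    t + t
g g |        |                               :      t
g g +--------+    s s s s      s s s s       :
g g g g g g g g g g g g g g g g g g g g g    :    one cage
g g g g g g g g g g g g g g g g g g g g g    :    per trap
```

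*Figure 2. The instance $M_4$, not to scale. Guards are marked g, and the dotted line is the highway.*

**Starts of the pivots.** Fix an order $\prec$ of all pivots and guards by non-increasing abscissa of their targets. Divide the rectangle $[-5m+\frac12,\frac12]\times[-\frac52,\frac52]$ into $16m$ boxes of side $5/4$. Start the pivots at the centers of these boxes, in the order $\prec$, filling the columns from right to left. There are enough boxes, since the number of pivots is at most $10m+2w+10+N\le16m$.

We call the line $x=w+4$ the *highway*. It separates starts from targets and is at distance at least $2$ from all of them, so any robot can travel along it at any time.

**Lemma 6.** *$M_4$ is feasible if and only if $\mathcal P$ has a solution.*

*Proof.* Suppose that $M_4$ is feasible, and consider the move of the first pivot. At this time no cage is fully occupied, since its pivot has yet to enter it. So every trap has a robot that has not moved, and every pin has a guard that has not moved.

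A point within distance $1/2$ of a pin is within distance $1$ of all four of its guards. The pivot's center therefore avoids all such points. These points cover the top, left and bottom sides of the rectangle $[-5m,w]\times[-3,3]$. The pivot starts inside this rectangle, to the left of all gates, and must leave through its right side. By Lemma 2, every gate has a lane whose robots have all moved. These lanes form a solution of $\mathcal P$.

Conversely, given a solution, move the robots of $B$, then all pivots and guards in the order $\prec$, and then the robots of $A$. We show that each robot can reach the highway, and can reach its target from there.

*From the start to the highway.*

- A robot of $V$ steps onto a street $y=\pm1$ and follows it to the right.
- A pivot slides right to the first aisle, since the boxes to its right have been vacated. It then follows the selected lanes as in Lemma 3. Its body stays in $|y|\le5/2$, clear of the guards.
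- The target abscissa of a guard starting at $(x,y)$ increases with $x+y$. So the guards to its right in its row, and those above it in its column, have already left. A guard in rows $\pm3,\pm4$ slides right. Any other guard slides up to height $5$ and then right.

*From the highway to the target.*

- A target defined by $f$ is approached horizontally. By the choice of $\prec$, the targets to its left at the same height are still vacant. All other targets are at distance at least $2$ from this path.
- For trap $j$, a robot follows the boundary of the axis-parallel square of side $8$ centered at $c_j$, whose left side lies on the highway. From the midpoint of a suitable side it heads straight toward $c_j$. A robot of $V$ stops at its own cage point. The pivot passes through the cage point of a robot of $A$, which is still vacant. Again, all other targets are at distance at least $2$ from the path. ∎

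This completes the proof of Theorem 1.

## 3 Conclusion

The four hardness results come from one layout. With row spacing 1 it is a strip of the grid. With spacing 2, small robots move freely between the rows and large ones cannot. With spacing 3 there is room for walls that wires can cross and the pivot cannot. As in [9], the number of robots in each reduction is linear in the size of the formula.

**An additional simplification.** The solvability criterion of [9] also has a short proof. Let the vertices of a graph be partitioned into starts $S$, targets $T$ and a connected set $Z$. Suppose that each of $S$ and $T$ is spanned by a forest of full binary trees whose leaves all have neighbors in $Z$. It is shown in [9], by way of a SAT formula, that the pebbles can then be moved to their targets one by one.

To see this directly, note that the sibling pairs of each forest form a matching on the pebbles. A union of two matchings is bipartite, so the pebbles can be split into sets $B$ and $A$ that separate every sibling pair. Move $B$ by increasing height of the start, and then $A$ by decreasing height of the target. Each pebble descends to a leaf through vacated starts of $B$, crosses $Z$, and climbs to its target through unfilled targets of $A$.

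**Open problems.** Our proofs of (i) and (iv) need two robot sizes, to open the streets and to seal the fence. They do not answer the question, raised in [9], of whether these two cases remain hard for grid-aligned unit squares.
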